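# Mixed Linear Regression with Arbitrary Labels and Corrupted Responses: A Recovery Guarantee for Slowly Varying Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed linear regression in $d$ dimensions when the measurement vectors follow a random walk with independent isotropic sub-Gaussian steps and a small, otherwise arbitrary drift. From $\exp(O(\log^2(1/\alpha)))\,d$ measurements, a polynomial-time algorithm finds, to within the noise level, every coefficient vector that explains a fraction $\alpha$ of the responses. An adversary who sees the measurement vectors may choose the coefficients, the labels, bounded noise and all remaining responses. For a Gaussian autoregression, the guarantee holds once the correlation time exceeds $\exp(C\log^2(1/\alpha))$. Up to the constant $C$, this threshold is sharp in the low-degree model: for small $\alpha$ and correlation time below $\exp(\frac18\log^2(1/\alpha))$, low-degree tests need nearly $d^2$ measurements. If there is no noise or corruption, and the labels and separated coefficients are fixed in advance, then polynomial correlation time and $(1+\varepsilon)kd$ measurements suffice for $k$ equal classes in high dimension.

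*Keywords:* mixed linear regression; list-decodable regression; serial correlation; low-degree polynomials.

## 1 Introduction

Let $(a_1,b_1),\dots,(a_m,b_m)\in\mathbb R^d\times\mathbb R$ be measurements, listed in the order in which they were taken. In mixed linear regression there are unknown disjoint classes $S_1,\dots,S_k\subset\{1,\dots,m\}$ and unknown vectors $\beta_1,\dots,\beta_k$ such that
$$|a_t^\top\beta_p-b_t|\le\sigma\quad\text{for } t\in S_p. \tag{1}$$
Responses outside every class are corrupted and can take any value. We call $\beta$ **$(\alpha,\sigma)$-consistent** if $|a_t^\top\beta-b_t|\le\sigma$ for at least $\alpha m$ indices $t$. The goal is to approximate all consistent vectors by a short list. Such a list accounts for every class of size at least $\alpha m$. The case of one class is known as list-decodable regression.

Model (1) appears as switching regression in econometrics [17] and in the identification of hybrid systems [20]. In both settings the measurement vectors form a time series, and the active class may depend on them.

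Most guarantees assume independent Gaussian $a_t$ and random labels. For that model, Yi, Caramanis and Sanghavi [21] use about $k^{10}d$ measurements under a nondegeneracy condition. Li and Liang [16] obtain nearly linear dependence on $d$ for fixed $k$. Cao, Qi and Wang [1] recently achieved time polynomial in $k$ and $d$ without separation. For two classes, a convex program needs $O(d)$ measurements [2]. Arbitrary labels can be handled by an algebraic lifting [20], which has about $d^k$ unknowns.

When most of the data are corrupted, the algorithms of [12, 13, 18] use $d^{O(1/\alpha^4)}$ measurements. A statistical query lower bound of $d^{\Omega(1/\sqrt\alpha)}$ holds when the corruptions may also affect the $a_t$ [7]. Nearly linear dependence on $d$ is known if the data arrive in large enough batches and a fraction $\alpha$ of the batches are entirely genuine [4].

Our starting point is the work of Hand and Joshi [11]. Their convex program recovers $k$ noiseless classes from $d$ measurements each. It requires the vectors in each class to be nearly parallel to a direction determined by the unknown coefficients, and exactly balanced around that direction. They ask what can be done under imbalance, noise and corruption. Their theorem suggests that nearly parallel measurements, usually a nuisance in regression, can make the mixed problem easier.

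We show that it is enough for *consecutive* measurement vectors to be close, as they are along a random walk. This condition involves neither the coefficients nor the labels. It yields a polynomial-time algorithm whose number of measurements is linear in $d$, under arbitrary labels and a majority of corrupted responses. We know of no earlier result in which serial correlation gives such a guarantee. We also determine, in the low-degree model, how much correlation is needed.

### 1.1 Algorithm and Main Results

The algorithm maintains a list of balls covering all consistent vectors, and alternates two steps.

1. **Halve.** Given a ball, use local medians of the residuals to estimate increments of the path $t\mapsto a_t^\top\beta$, at each of several time scales. A principal component analysis of these estimates produces a few balls of half the radius.
2. **Prune.** Discard centers that explain too few responses, and merge centers that are close.

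We make two assumptions. First,
$$a_t=a_{t-1}+g_t+h_t, \tag{2}$$
where $a_0$ is arbitrary and the $g_t$ are independent, with $\mathbb Eg_t=0$, $\mathbb Eg_tg_t^\top=I$ and $\mathbb Ee^{x^\top g_t}\le e^{\kappa^2\|x\|^2/2}$ for all $x$. Second, the drift is small:
$$\sum_{t=1}^m(h_t^\top x)^2\le\frac mK\|x\|^2\quad\text{for all }x\in\mathbb R^d. \tag{3}$$
The drift is unknown to the algorithm and may depend on everything else.

**Theorem 1.** *For every $\kappa\ge1$ there is a constant $C$ with the following property. Let $0<\alpha\le1/2$, $K=\exp(C\log^2(1/\alpha))$ and $m\ge Kd$. With probability at least $1-e^{-m/K}$ over the $g_t$, the following holds for every drift satisfying (3), every $b\in\mathbb R^m$ and every $\sigma>0$. Algorithm 1 returns at most $\lceil1/\alpha\rceil$ vectors, and every $(\alpha,\sigma)$-consistent vector is within distance $\sigma$ of one of them. The algorithm uses $m^{O(1)}\log(2+\|b\|_\infty/\sigma)$ operations, with an absolute exponent.*

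No separation is assumed. The list size is optimal when $1/\alpha$ is an integer. Noiseless classes are recovered exactly by taking $\sigma$ small and refitting (Section 2.4).

The basic example is the Gaussian autoregression
$$a_t=\rho a_{t-1}+g_t,\qquad a_0=0,\qquad g_t\sim\mathcal N(0,I),\qquad 0\le\rho\le1, \tag{4}$$
whose correlation time is $1/(1-\rho)$. Its drift matrix is $BG$, where $G$ has rows $g_t^\top$ and $B$ is deterministic, with $\|B\|\le1$ and $\|B\|_F^2\le(1-\rho)m$. By Chevet's inequality and Gaussian concentration, $\|BG\|\le\|B\|_F+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$. So if $1/(1-\rho)\ge9K$ and $m\ge9Kd$, then (3) holds with probability at least $1-e^{-m/(18K)}$.

The next theorem gives evidence that the squared logarithm belongs to the problem itself.

**Theorem 2.** *Fix a sufficiently small $\alpha>0$ and $\rho\in[0,1)$ with $1/(1-\rho)\le\exp(\frac18\log^2(1/\alpha))$. Put $\sigma=e^{-1/\alpha}$, and let $d\to\infty$ and $m/d\to\infty$. There are two laws $\mathbb P,\mathbb Q$ for the data, both obeying (4), with the following properties.*

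*(a) Under $\mathbb P$, a hidden unit vector $\beta$ is $(\alpha,\sigma)$-consistent with probability $1-o(1)$. Under $\mathbb Q$, $b$ is independent of $(a_t)$.*

*(b) Suppose that under $\mathbb P$, with probability $1-o(1)$, an algorithm lists a vector within $\sigma$ of $\beta$. Then checking the residuals of its outputs distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

*(c) Suppose $mD^2=o(d^2)$. Every polynomial $f$ of degree at most $D$ in $(a_t)$, whose coefficients may be arbitrary functions of $b$, satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

For clean, separated data much less correlation is needed, and the count $kd$ of [11] is attained to first order.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\Delta\in(0,1/2]$. Fix $\beta_1,\dots,\beta_k$ in the unit ball with pairwise distances at least $\Delta$, and a partition of $\{1,\dots,m\}$ with $|S_p|\ge d+\varepsilon m$ for all $p$. Then draw $(a_t)$ from (4), and let (1) hold with $\sigma=0$. Suppose $\min\{m,1/(1-\rho)\}\ge(\varepsilon\Delta)^{-C}$. Given $k,\rho,\varepsilon,\Delta$, an algorithm using $m^{O(1)}$ operations and at most $m$ linear programs returns exactly $\{\beta_1,\dots,\beta_k\}$ with probability at least $0.99$.*

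### 1.2 Discussion and future work

The two logarithms in Theorem 1 have different origins. To confuse the local medians at one scale, the adversary must increase the effective density of responses near the true path by a constant factor. This can happen only $O(\log(1/\alpha))$ times. The spectral step needs an unconfused range of scales of ratio $\alpha^{-O(1)}$. The construction for Theorem 2 spends the adversary's budget in exactly this way.

Several ingredients are borrowed. Repeated halving of the radius appears in [18], and pruning through small intersections in [7]. Spectral reduction of batch estimates and of list-decodable data appears in [14, 6]. The deduction of lower bounds from matched moments follows [8, 3, 15]. The new parts are the extraction of accurate batches from a single corrupted sequence (Lemma 1) and the multiscale construction of Section 3.

The results have limits.

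- Gross corruption is allowed only in the responses.
- The constants are very large, and we make no claim about practical performance.
- Theorem 2 excludes low-degree tests, which is standard evidence of hardness [15]. It does not exclude all algorithms.
- Theorem 2 concerns the correlation time. It leaves open whether the factor $K$ in $m\ge Kd$ can be reduced.

It would also be interesting to obtain Theorem 1 from a single convex program, or to trade correlation time against higher powers of $d$, as [5] does for batch size.

### 1.3 Organization of the paper

Section 1.4 fixes notation. Section 2 specifies the algorithm and proves Theorem 1. Sections 3 and 4 prove Theorems 2 and 3. Each of these three sections has its own parameters.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_W$ is the orthogonal projector onto $W$. For a sequence $y$, let $\operatorname{osc}_Iy=\max_Iy-\min_Iy$. The density of $S$ in $I$ is $|S\cap I|/|I|$. The matrices $G$ and $H$ have rows $g_t^\top$ and $h_t^\top$. Constants $c,C$ may change from line to line and depend at most on $\kappa$. Operations are on real numbers, and an eigendecomposition counts as polynomially many operations.

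## 2 Proof of Theorem 1

We first show that the algorithm succeeds on every design satisfying a list of deterministic conditions. We then verify those conditions.

Let $\epsilon=1/150$ and $Q=1+228/\epsilon^2$. Choose $M=M(\kappa)\ge1$ such that $\mathbb E(|\xi|-M)_+^2\le\epsilon^2/8$ whenever $\mathbb Ee^{s\xi}\le e^{\kappa^2s^2/2}$ for all $s$. Put $\delta=\epsilon^2/(32QM^2)$ and
$$L=\Big\lceil\frac{64}{\alpha^2}\Big\rceil,\qquad \gamma=\frac{\alpha}{16L},\qquad w=\Big\lceil\frac{6M^2}{\epsilon^2\gamma}\Big\rceil,\qquad \eta=\frac1w,\qquad n=C_1w^3,$$
where $C_1=C_1(\kappa)$ is a large integer. Note that $\eta\le\epsilon^2\gamma/6$ and $\gamma\le\alpha^3/1024$. The scales are
$$j_*=\Big\lceil\frac{\log(2/\alpha)}{\log(1+\delta)}\Big\rceil,\qquad \ell_j=(Qn^2)^{j+4},\qquad r_j=\sqrt{\ell_j},\qquad T=\ell_{j_*}.$$
Since $\log T=O(\log^2(1/\alpha))$, we may assume $K\ge2T^2$.

Discard fewer than $T$ final measurements so that $T$ divides $m$. For the new $m$ we have
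$$m\ge T^2d,\qquad \|H\|\le\sqrt m/T. \tag{5}$$
Every consistent vector still fits at least $(\alpha-\eta)m\ge\alpha m/2$ responses to within $\sigma$.

Partition $[m]$ into consecutive **epochs** of length $T$. At level $j\le j_*$, partition it into consecutive **cells** of length $\ell_j$. For $j<j_*$, a **window** consists of $n$ consecutive groups of $Q$ cells. Thus each cell of level $j+1$ is a union of $n$ windows of level $j$. Write $N$ for the number of windows at the level under discussion.

The first and last cell of a group are its **end cells**. If $t<t'$ are their right endpoints, the group contributes the row
$$(a_{t'}-a_t)^\top/\sqrt{(Q-1)\ell_j}$$
to a matrix $A_I\in\mathbb R^{n\times d}$ attached to its window $I$.

**Halve$(c,R)$.** Put $\tilde b_t=(b_t-a_t^\top c)/R$. For every level $0\le j<j_*$ and every $i\in[L]$, do the following.

1. In each window $I$, let $z_I$ be the $\lceil i|I|/L\rceil$-th smallest value of $\tilde b$. Keep the times $t\in I$ with $|\tilde b_t-z_I|\le r_{j+1}/2$. For each cell $J$, let $\mu_J$ be a median of the kept values in $J$, or $0$ if there are none.
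2. For each group, with end cells $J,J'$, clip $(\mu_{J'}-\mu_J)/\sqrt{(Q-1)\ell_j}$ to $[-M,M]$. These numbers form $f_I\in\mathbb R^n$.
3. Put $u_I=A_I^\top f_I/n$. Let $W$ be spanned by the top $\min(w,d)$ eigenvectors of $\sum_Iu_Iu_I^\top$, and put $v_I=P_Wu_I$.
4. Call $v_I$ *popular* if $\|v_{I'}-v_I\|\le1/6$ for at least $\gamma N/2$ windows $I'$. Choose a maximal set of popular points with pairwise distances greater than $1/3$. Output $c+Rv$ for each chosen $v$.

**Prune$(\mathcal L,R)$.** For each $c\in\mathcal L$ and each epoch, find a largest set of times whose residuals $b_t-a_t^\top c$ lie in an interval of length $2n\sqrt TR$. Let $F(c)$ be the union of these sets. Among the points with $|F(c)|\ge(\alpha-4\eta)m$, output a maximal subset with pairwise distances greater than $4n^3R$.

**Algorithm 1.** Put $s=\lceil\log_2(10n^3)\rceil$. Start with $\mathcal L=\{0\}$ and $R=\|b\|_\infty+\sigma$. While $R>\sigma$:

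- For $i=0,\dots,s-1$, replace $\mathcal L$ by $\bigcup_{c\in\mathcal L}\text{Halve}(c,2^{-i}R)$.
- Replace $\mathcal L$ by $\text{Prune}(\mathcal L,2^{-s}R)$, and then $R$ by $R/2$.

Return $\mathcal L$.

We now state the deterministic conditions. Let $x$ be a unit vector and $y_t=a_t^\top x$. Let $X$ be a matrix with $d$ rows and at most $w+1$ orthonormal columns. Consider the following properties of a level-$j$ window $I$ or an epoch $E$.

- **(R1)** $\operatorname{osc}_Iy\le r_{j+1}/10$.
- **(R2)** The average of $(\operatorname{osc}_Jy)^2$ over the $2n$ end cells of $I$ is at most $36\ell_j$.
- **(R3)** $\operatorname{dist}(A_Ix,[-M,M]^n)\le\epsilon\sqrt n$.
- **(R4)** $\|X^\top A_I^\top A_IX/n-\mathrm{Id}\|\le\epsilon$.
- **(R5)** $\operatorname{osc}_Ey\le n\sqrt T$.
- **(R6)** No interval of length $\sqrt T/n^2$ contains $y_t$ for more than $\eta T$ times $t\in E$.

The design is **regular** if two things hold. First, for every $x$, $X$ and level, each property fails on at most a fraction $3\eta$ of the windows or epochs. Second, for every set $\mathcal G$ of windows of one level,
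$$\Big\|\frac1n\sum_{I\in\mathcal G}A_I^\top A_I-|\mathcal G|\,\mathrm{Id}\Big\|\le\eta N. \tag{6}$$
Properties (R1)–(R3) and (R5) survive shrinking $x$, so they can be used whenever $\|x\|\le1$.

### 2.1 A scale at which medians are accurate

**Lemma 1.** *Let the design be regular and $\beta$ consistent. Suppose $\|\beta-c\|\le R$ and $\sigma\le r_0R$, and put $x=(\beta-c)/R$. For some pair $(j,i)$ in Halve$(c,R)$, at least $\gamma N$ windows satisfy*
$$\|f_I-A_Ix\|\le3\epsilon\sqrt n. \tag{7}$$

*Proof.* Put $y_t=a_t^\top x$ and $U_j=\{t:|\tilde b_t-y_t|\le r_j\}$. These sets increase with $j$, and $|U_0|\ge\alpha m/2$.

*Choice of level.* Let $\Psi_j$ be the average, over level-$j$ cells, of the square root of the density of $U_j$ in the cell. Then $\Psi_0\ge\alpha/2$ and $\Psi_{j_*}\le1$. By the choice of $j_*$, some $j<j_*$ satisfies $\Psi_{j+1}\le(1+\delta)\Psi_j$. Fix this $j$.

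For a window $I$, let $\phi_I$ be the average, over its cells, of the square root of the density of $U_j$. Let $\psi_I$ be the square root of the density of $U_{j+1}$ in $I$. Concavity of the square root gives
$$\phi_I\le\psi_I,\qquad \sum_I\psi_I\le N\Psi_{j+1}\le(1+\delta)\sum_I\phi_I.$$
Hence the windows with $\psi_I>(1+2\delta)\phi_I$ carry at most half of $\sum_I\phi_I$. This sum is at least $\alpha N/2$, and windows with $\phi_I<\alpha/8$ contribute at most $\alpha N/8$ to it. Since $\phi_I\le1$, at least $\alpha N/8$ windows satisfy
$$\phi_I\ge\alpha/8,\qquad\psi_I\le(1+2\delta)\phi_I. \tag{8}$$
At least $\alpha N/8-9\eta N\ge\alpha N/16$ of them also satisfy (R1)–(R3).

*Choice of $i$.* Let $I$ be such a window, and put $Y=[\min_Iy-r_j,\max_Iy+r_j]$. By (R1), $Y$ has length at most $0.3r_{j+1}$. It contains $\tilde b_t$ for all $t\in U_j\cap I$, and $|U_j\cap I|\ge\phi_I^2|I|\ge|I|/L$. So $z_I\in Y$ for some $i\in[L]$. One value of $i$ therefore works for at least $\alpha N/(16L)=\gamma N$ windows.

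Fix one of these windows. Since $z_I$ and all $y_t$, $t\in I$, lie in $Y$, the set of kept times contains $U_j\cap I$ and is contained in $U_{j+1}$.

*Most medians are accurate.* Let $p_J\le q_J$ be the densities of $U_j$ and $U_{j+1}$ in a cell $J\subset I$, both divided by $\psi_I^2$. The average of $q_J$ is $1$, so (8) gives
$$\operatorname{avg}_J\big[(1-\sqrt{p_J})^2+(q_J-p_J)\big]=2-2\phi_I/\psi_I\le4\delta.$$
The bracket is nonnegative. If $q_J\ge2p_J$, it is at least $(1-\sqrt{p_J})^2+p_J\ge1/2$. Thus $q_J<2p_J$ in all but $8\delta nQ$ cells. In each cell with $q_J<2p_J$, the times in $U_j$ form a strict majority of the kept times. Consequently
$$|\mu_J-y_t|\le\operatorname{osc}_Jy+r_j\quad\text{for all }t\in J. \tag{9}$$

Let $\bar\xi$ be $A_Ix$ clipped entrywise to $[-M,M]$. By (R2), the groups in which both end cells satisfy (9) contribute at most
$$\frac{3(72n\ell_j+4n\ell_j)}{(Q-1)\ell_j}=\epsilon^2n$$
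to $\|f_I-\bar\xi\|^2$. The other groups contribute at most $8\delta nQ(2M)^2=\epsilon^2n$. Finally, $\|\bar\xi-A_Ix\|\le\epsilon\sqrt n$ by (R3). This proves (7). ∎

### 2.2 Halving and pruning

**Lemma 2.** *Halve$(c,R)$ outputs at most $2j_*L/\gamma$ points. Under the hypotheses of Lemma 1, one of them is within $R/2$ of $\beta$.*

*Proof.* For each $(j,i)$, the balls of radius $1/6$ around the chosen popular points are disjoint. So at most $2/\gamma$ points are chosen.

Take $(j,i)$ from Lemma 1, and let $\mathcal G$ be the set of windows satisfying (7). We first show that $\operatorname{dist}(x,W)\le6\epsilon$. We may assume $d>w$.

Since $\|f_I\|\le M\sqrt n$, we have $\|v_I\|^2\le M^2\|A_IP_W\|^2/n$. This is at most $2M^2$ if $I$ satisfies (R4) for a basis of $W$. At most $3\eta N$ windows do not. By (6), their sum of $\|A_IP_W\|_F^2/n$ is at most $4\eta Nw=4N$. Thus $\sum_I\|v_I\|^2\le6M^2N$. This sum equals the sum of the top $w$ eigenvalues of $\sum_Iu_Iu_I^\top$. Hence every unit vector $v\perp W$ satisfies
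$$\sum_I(v^\top u_I)^2\le6M^2N/w\le\epsilon^2\gamma N.$$
By the Cauchy–Schwarz inequality, the average $\bar u$ of $u_I$ over $\mathcal G$ is within $\epsilon$ of $W$.

Let $A$ and $e$ be obtained by stacking $A_I$ and $f_I-A_Ix$ over $\mathcal G$ and dividing by $\sqrt{n|\mathcal G|}$. Then $\|A^\top A-\mathrm{Id}\|\le\eta/\gamma\le\epsilon$ by (6), and $\|e\|\le3\epsilon$ by (7). Therefore
$$\|\bar u-x\|=\|(A^\top A-\mathrm{Id})x+A^\top e\|\le5\epsilon,$$
which gives $\operatorname{dist}(x,W)\le6\epsilon$.

Now put $W'=W+\mathbb Rx$. At least $\gamma N-3\eta N\ge\gamma N/2$ windows of $\mathcal G$ satisfy (R4) for a basis of $W'$. For each of them, the last computation, carried out inside $W'$, gives $\|P_{W'}u_I-x\|\le5\epsilon$. Hence $\|v_I-x\|\le11\epsilon<1/12$. These $v_I$ are all popular. By maximality, some chosen point is within $1/3+1/12<1/2$ of $x$. ∎

**Lemma 3.** *Let the design be regular.*

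*(a) Every consistent $\beta$ satisfies $\|\beta\|\le\|b\|_\infty+\sigma$.*

*(b) Prune$(\mathcal L,R)$ outputs at most $\lceil1/\alpha\rceil$ points. If $\sigma\le r_0R$, every consistent $\beta$ within $R$ of $\mathcal L$ is within $5n^3R$ of the output.*

*Proof.* Let $x$ be a unit vector. Suppose that, within each epoch, $a_t^\top x$ varies by at most $\sqrt T/n^2$ on a set $F$. Then (R6) and regularity give
$$|F|\le4\eta m. \tag{10}$$

(a) Otherwise $x=\beta/\|\beta\|$ satisfies $|a_t^\top x|\le1$ at $\alpha m/2$ or more times. Since $\sqrt T/n^2\ge2$, this contradicts (10).

(b) Suppose $\|\beta-c\|\le R$. Consider an epoch satisfying (R5) for $(\beta-c)/R$. On the times fitted by $\beta$, the residuals of $c$ vary by at most $n\sqrt TR+2\sigma\le2n\sqrt TR$. Thus $|F(c)|\ge(\alpha-4\eta)m$. By maximality, an output is within $4n^3R+R\le5n^3R$ of $\beta$.

Let $c,c'$ be distinct outputs. Within an epoch, $a_t^\top(c-c')$ varies by at most $4n\sqrt TR$ on $F(c)\cap F(c')$. Since $\|c-c'\|>4n^3R$, (10) gives $|F(c)\cap F(c')|\le4\eta m$. If there were $q=\lceil1/\alpha\rceil+1\le2/\alpha$ outputs, inclusion–exclusion would give
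$$1\ge q(\alpha-4\eta)-2\eta q^2\ge1+\alpha-12\eta/\alpha^2>1,$$
a contradiction. ∎

### 2.3 Regularity of the design

We use the following standard bound [19, Theorem 4.6.1]. If $A\in\mathbb R^{p\times d}$ has independent, centered, isotropic, $\kappa$-sub-Gaussian rows, then with probability at least $1-2e^{-u}$,
$$\|A^\top A-p\,\mathrm{Id}\|\le C\big(\sqrt{p(d+u)}+d+u\big). \tag{11}$$

**Lemma 4.** *Let $m\ge T^2d$. With probability at least $1-e^{-m/T^2}$ over $G$, the design is regular for every $H$ satisfying (5).*

*Proof.* We use the word *block* for a window or an epoch. Each of (R1)–(R6) depends only on the rows of $(G+H)x$ or $(G+H)X$ in its block.

*One block.* Fix $x$ and $X$, and let $H=0$. We claim that, with probability at least $1-\eta$, a given property holds even after these rows are perturbed by at most $n^{-2}$ in Frobenius norm. Such a perturbation changes $y_t-y_{t'}$ by at most $n^{-2}\sqrt{|t-t'|}$. It changes $A_Ix$ or $A_IX$ by at most $n^{-2}$, because the rows of $A_I$ are orthonormal combinations of the increments.

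On any stretch of length $\ell$, Doob's inequality gives $\mathbb E(\operatorname{osc}y)^2\le16\ell$ and $\mathbb E(\operatorname{osc}y)^4\le C\ell^2$. We treat the properties in turn.

- We have $r_{j+1}=\sqrt{n|I|}$. By Markov's inequality, (R1) and (R5) hold with half the stated bounds, except with probability $C/n$.
- Cells are independent, as are the entries of $A_Ix$. By Chebyshev's inequality, (R2) holds with $17$ in place of $36$, and (R3) with $\epsilon/2$, except with probability $C/n$.
- The matrix in (R4) has expected squared Frobenius norm at most $Cw^2/n$. So (R4) holds with $\epsilon/2$, except with probability $Cw^2/n$.
- If a perturbation violates (R6), more than $\eta^2T^2$ ordered pairs satisfy $|y_t-y_{t'}|\le2\sqrt T/n^2$ before the perturbation. By the Berry–Esseen theorem, a pair at lag $l\ge1$ does so with probability at most $(2\sqrt T/n^2+C)/\sqrt l$. Since $\sqrt T\ge n^2$, the expected number of such pairs is at most $CT^2/n^2$. The failure probability is therefore at most $Cw^2/n^2$.

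For large $C_1$, each probability is at most $\eta$, and the margins absorb the perturbation. This proves the claim.

*All directions and drifts.* For each number of columns up to $w+1$, take a $1/T$-net, in Frobenius norm, of the matrices with orthonormal columns. Each net has at most $T^{2d(w+1)}$ points. Disjoint blocks are independent, and each partition has at least $m/T$ blocks. By Chernoff's bound, for one net point and one property, the fraction of blocks violating the claim exceeds $2\eta$ with probability at most $e^{-\eta m/(3T)}$. A union bound over net points, properties and levels gives failure probability at most
$$T^{2d(w+1)+1}e^{-\eta m/(3T)}\le\tfrac13e^{-m/T^2}.$$
Here we used $m\ge T^2d$, $T\ge n^8$ and $n=C_1w^3$.

By (11), $\|G\|\le C\sqrt m$ except with probability $2e^{-m}$. For any $X$ and its nearest net point $X'$, (5) gives
$$\|(G+H)X-GX'\|_F^2\le Cwm/T^2.$$
So at most $Cwn^4m/T^2\le\eta m/T$ blocks are perturbed by more than $n^{-2}$. Each property therefore fails on at most a fraction $3\eta$ of the blocks.

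*Condition (6).* When $H=0$, the rows of all the $A_I$ at one level are independent, isotropic and $\kappa$-sub-Gaussian. Apply (11) with $u=2N$ to each of the $2^N$ sets $\mathcal G$, noting that $d\le N$. The left side of (6) is then at most $CN/\sqrt n$ for all $\mathcal G$, except with probability $2e^{-N}$. A drift changes each stacked matrix by at most $\|H\|\le\sqrt N$ in norm, which adds at most $CN/\sqrt n$. The total is at most $\eta N$.

Since $N\ge m/T$, the failure probabilities sum to at most $e^{-m/T^2}$. ∎

### 2.4 Completion of the proof

*Proof of Theorem 1.* By Lemma 4 and $K\ge2T^2$, the design is regular with the stated probability. We claim that at the start of each round, every consistent vector is within $R$ of $\mathcal L$. This holds initially by Lemma 3(a).

Within a round, $R>\sigma$ and $2^s\le20n^3\le r_0$. So the noise condition of Lemmas 2 and 3 holds at every radius used. Lemma 2 reduces the covering radius to $2^{-s}R$. After pruning it is at most $5n^32^{-s}R\le R/2$, and at most $\lceil1/\alpha\rceil$ points remain. This proves the claim. At termination $R\le\sigma$.

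There are $O(\log(2+\|b\|_\infty/\sigma))$ rounds. The intermediate lists have size at most
$$\lceil1/\alpha\rceil(2j_*L/\gamma)^s=\exp(O(\log^2(1/\alpha))).$$
This is at most $K$ when the constant in the theorem is large. Each round therefore takes $m^{O(1)}$ operations. ∎

*Exact recovery.* Suppose $\beta$ fits at least $\alpha m$ of the original responses exactly. Take $\sigma$ so small that $2\sigma\max_t\|a_t\|$ is less than every nonzero $|a_t^\top\beta-b_t|$. At the output nearest to $\beta$, the $\lceil\alpha m\rceil$ equations with the smallest absolute residuals are all satisfied by $\beta$. They have no other solution, by Lemma 3(a) with $b=0$ and $\sigma\to0$. Solving them returns $\beta$.

## 3 Proof of Theorem 2

We let the responses follow a small family of candidate paths. The true path is locally one of the candidates, up to a tiny error. Yet conditioning on the whole family leaves its first three moments unchanged.

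Put $q=\lfloor\frac13\log(1/\alpha)\rfloor$, $n=4^q$ and $T=n^q$. For small $\alpha$ we have $0.15\le\log T/\log^2(1/\alpha)\le0.16$, and hence $T(1-\rho)\ge\alpha^{-2}$. It follows that
$$4^{q+2}(n-1)\le16\alpha^{-0.93}\le\frac1{4\alpha},\qquad 16\sqrt T\rho^T\le\sigma. \tag{12}$$
We assume $m=NT$. Otherwise, round $m$ up and withhold the extra measurements.

### 3.1 Construction

**Coordinates for the path.** Let $y_t=\rho y_{t-1}+\xi_t$ with $\xi\sim\mathcal N(0,I_m)$, and $y_t=0$ for $t\le0$. We use an $n$-ary version of Lévy's midpoint construction. For the $l$-th epoch of length $T$, put
$$\omega_l=(y_{lT}-\rho^Ty_{(l-1)T})/s,\qquad s^2=\sum_{i<T}\rho^{2i}\le T,$$
and put $\omega_0=0$.

For $j\in[q]$, divide time into intervals $I$ of length $n^j$. Each has $n-1$ interior points in the grid $n^{j-1}\mathbb Z$. Take the values of $y$ at these points, subtract their conditional means given the two endpoints, and whiten the result. Call this vector $\zeta_I\in\mathbb R^{n-1}$.

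By the Markov property, the $\omega_l$ and $\zeta_I$ together form $m$ independent standard Gaussians. They are therefore the coordinates of $O\xi$ for an orthogonal matrix $O$. Telescoping conditional expectations over the grids gives, for $t$ in epoch $l$,
$$y_t=\lambda_ty_{(l-1)T}+\lambda_t'y_{lT}+\sum_{j=1}^qv_{t,j}^\top\zeta_{I_j(t)}.$$
Here $I_j(t)$ is the interval of length $n^j$ containing $t$, and the coefficients are deterministic. With $u=t-(l-1)T$,
$$\lambda_t=\rho^u\frac{1-\rho^{2(T-u)}}{1-\rho^{2T}},\qquad\lambda_t'=\rho^{T-u}\frac{1-\rho^{2u}}{1-\rho^{2T}}.$$
Both lie in $[0,1]$. Consequently the path
$$\tilde y_t=\lambda_ts\,\omega_{l-1}+\lambda_t's\,\omega_l+\sum_{j=1}^qv_{t,j}^\top\zeta_{I_j(t)} \tag{13}$$
satisfies
$$|\tilde y_t-y_t|\le\rho^T\big(|y_{(l-2)T}|+|y_{(l-1)T}|\big). \tag{14}$$

**Hiding a radius.** Let $r$ have the $\chi$ distribution with $p$ degrees of freedom. There is a random unordered pair $\pi$ containing $r$ such that $\mathbb E[r^2\mid\pi]=p$. This is the two-point decomposition used in Skorokhod embedding [10].

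To see it, let $\mu$ be the law of $r^2-p$. Draw a partner on the opposite side of $0$, with law proportional to $|x|\,\mu(dx)$ on that side. The two normalizing constants agree because $\mu$ is centered. Given the pair $u<0<v$, the original value equals $u$ or $v$ with odds $v:|u|$. Its conditional mean is therefore zero. We call $\pi$ a *$p$-pair*.

**The candidates.** Independently in each epoch $l$, draw a collection $\Theta_l$ of independent objects:

- a $1$-pair $\pi_l$;
- for each interval $I$ in the epoch, at every level, a uniformly random orthonormal basis $u_{I,1},\dots,u_{I,n-1}$ of $\mathbb R^{n-1}$;
- for each such $I$ and each $i\in[n-1]$, an $(n-1)$-pair $\pi_{I,i}$.

Next draw one hidden index $i_l$, uniform on $[n-1]$. Draw $r_l$ from $\pi_l$ and each $r_I$ from $\pi_{I,i_l}$, independently and with the conditional probabilities above. With independent fair signs, set
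$$\omega_l=\pm r_l,\qquad\zeta_I=\pm r_Iu_{I,i_l}. \tag{15}$$
Given $i_l$, these are independent standard Gaussians. So we have coupled $\xi\sim\mathcal N(0,I_m)$ with $\Theta=(\Theta_l)$.

**Lemma 5.** *Given $\Theta_l$, the $T$ coordinates of $O\xi$ in epoch $l$ have the same moments of degree at most three as $\mathcal N(0,I_T)$.*

*Proof.* Because of the independent signs, odd moments vanish and distinct variables in (15) are uncorrelated. Moreover $\mathbb E[\omega_l^2\mid\Theta_l]=1$, and
$$\mathbb E[\zeta_I\zeta_I^\top\mid\Theta_l]=\frac1{n-1}\sum_i(n-1)u_{I,i}u_{I,i}^\top=\mathrm{Id}.\qquad∎$$

**The two laws.** Independently at each time $t$, guess uniformly the index $i_l$. For each of the at most $q+2$ random variables in (13), also guess a sign and a member of the relevant pair. Let $b_t$ be the resulting value of (13). Thus $b$ is a function of $\Theta$ and independent randomness.

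Let $\beta$ be uniform on the sphere and $G'$ a standard Gaussian matrix, independent of each other and of everything above. Under $\mathbb P$, put
$$G=\xi\beta^\top+G'(\mathrm{Id}-\beta\beta^\top).$$
Under $\mathbb Q$, put $G=G'$. In both cases $G$ is standard Gaussian, and we define $(a_t)$ by (4). Under $\mathbb P$ we have $a_t^\top\beta=y_t$.

### 3.2 Verification

*Proof of Theorem 2.* (a) With probability $1-o(1)$,
$$\sum_ly_{lT}^2\le\frac{s^2}{(1-\rho^T)^2}\sum_l\omega_l^2\le8TN.$$
Then $|y_{lT}|>8\sqrt T$ for at most $N/8$ indices $l$. By (12) and (14), $|\tilde y_t-y_t|\le\sigma$ throughout at least three quarters of the epochs. The guesses at different times are independent. By (12), those at time $t$ are all correct with probability at least $4\alpha$. Chernoff's bound gives (a).

(b) Declare $\mathbb P$ if some output with norm in $[1/2,2]$ is $(\alpha/2,\alpha/50)$-consistent. With probability $1-o(1)$, the matrix with rows $a_t^\top$ has norm at most $3\sqrt m/(1-\rho)$. Put $\nu=\alpha^2(1-\rho)/600$. Moving a vector by at most $\nu$ then changes at most $\alpha m/4$ residuals by more than $\alpha/100$. Since $\sigma\le\nu\le\alpha/100$ for small $\alpha$, the test succeeds under $\mathbb P$.

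Under $\mathbb Q$, fix $c$ with $\|c\|\ge1/2$. Given $b$ and the past, $a_t^\top c$ is Gaussian with standard deviation at least $1/2$. It is thus within $\alpha/25$ of $b_t$ with probability at most $\alpha/8$. The probability that this happens $\alpha m/4$ or more times is at most $e^{-\alpha m/24}$. A union bound over a $\nu$-net of $\{1/2\le\|c\|\le2\}$, which has $e^{O(d)}$ points, proves (b).

(c) Since $(a_t)$ is linear in $G$, the function $f$ has degree at most $D$ in $G$. Averaging $f$ over the guesses preserves both means and does not increase its variance under $\mathbb Q$. So we may regard $f$ as a function of $(G,\Theta)$.

Let $\mathsf h_\tau$ be the orthonormal Hermite polynomials on $\mathbb R^m$, and put $c_\tau(\Theta)=\mathbb E[\mathsf h_\tau(O\xi)\mid\Theta]$. For fixed $\beta$ and $\Theta$, the average of $f$ over $G'$ under $\mathbb P$ is a polynomial of degree at most $D$ in $\xi$. Its Hermite expansion shows that
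$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}[f\Lambda],\qquad\Lambda=\mathbb E_\beta\sum_{1\le|\tau|\le D}c_\tau(\Theta)\,\mathsf h_\tau(OG\beta).$$
We have $\mathbb E_{\mathbb Q}\Lambda=0$. With an independent copy $\beta'$ of $\beta$,
$$\mathbb E_{\mathbb Q}\Lambda^2=\sum_{1\le|\tau|\le D}\mathbb E(\beta^\top\beta')^{|\tau|}\;\mathbb Ec_\tau^2.$$
Here $\mathbb Ec_\tau^2\le1$ by Jensen's inequality, and $0\le\mathbb E(\beta^\top\beta')^j\le(j/d)^{j/2}$.

The coefficient $c_\tau$ factors over epochs. By Lemma 5, it vanishes if $\tau$ has degree $1$, $2$ or $3$ in some epoch. The number of remaining $\tau$ of degree $j$ is at most the coefficient of $z^j$ in $(1+\sum_{i\ge4}(Tz)^i)^N$. Evaluating at $z=1/(2TN^{1/4})$ bounds this coefficient by $2(2TN^{1/4})^j$. Hence
$$\mathbb E_{\mathbb Q}\Lambda^2\le2\sum_{j\ge4}\big(2TN^{1/4}\sqrt{D/d}\big)^j=o(1),$$
because $T$ is fixed and $mD^2=o(d^2)$. The Cauchy–Schwarz inequality gives (c). ∎

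## 4 Proof of Theorem 3

On a typical short window the classes are visibly separated. We match them across windows spectrally and finish with L1 regression.

Note that $k\le1/\varepsilon$. For a small absolute constant $c_1$ and a large one $C_1$, put
$$\theta=c_1\varepsilon^4\Delta^2,\qquad n=\lceil C_1/(\varepsilon\theta)^2\rceil,\qquad\ell=\lceil8n/\varepsilon\rceil,\qquad N=m/n.$$
Also put $\delta=(\theta^2/(C_1k\ell))^2$ and $u=8k\ell/\delta$. The numbers $1/\theta,n,\ell,1/\delta,u$ are all at most $(\varepsilon\Delta)^{-O(1)}$. The constants can be chosen so that each of the few events below fails with probability at most $0.001$.

**Batches.** Divide time into windows of length $\ell$, dropping any remainder. In each window, sort the responses and cut at every gap larger than $u$. Call a window *successful* if each path $a_t^\top\beta_p$ oscillates by at most $u$ there, and the $k$ paths start more than $3u$ apart. In a successful window, the clusters are exactly the classes.

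An increment of a path has variance at most $2$, so its oscillation exceeds $u$ with probability at most $2\ell/u$. The difference of two paths at time $t$ is Gaussian with variance at least $c\Delta^2\min\{t,1/(1-\rho)\}$. So when the constant in the theorem is large, the expected fraction of unsuccessful windows is at most $\delta$. We may assume that the actual fraction is at most $\theta^2$.

Split each cluster, in time order, into runs of $n+1$ points, dropping the remainder. For consecutive times $t<t'$ of a run, form
$$(a_{t'},b_{t'})-\rho^{t'-t}(a_t,b_t)$$
and divide by $(\sum_{i<t'-t}\rho^{2i})^{1/2}$. This gives a batch $(A_B,f_B)$ of $n$ equations. Here $A_B=O_BG$, where $O_B$ has orthonormal rows supported in the window. There are at most $9/\varepsilon$ batches per window, and at most $N$ in all.

Define *ideal* batches in the same way from the true classes. They agree with the actual batches in successful windows. The ideal batches of class $p$ stack into a standard Gaussian matrix $A^{(p)}$. Its number of rows is at least
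$$|S_p|-nm/\ell-\ell-m/n\ge d+\varepsilon m/2.$$

**Matching.** Put $u_B=A_B^\top f_B/n$ if $\|f_B\|\le2\sqrt n$, and $u_B=0$ otherwise. Let $\Gamma$ be the Gram matrix of the $u_B$, with entries from a common window set to zero. Let $p(B)$ be the class of $B$, assigned arbitrarily in unsuccessful windows. Let $\Gamma^\circ$ be the Gram matrix of the vectors $\beta_{p(B)}$. We claim that
$$\|\Gamma-\Gamma^\circ\|\le\theta N. \tag{16}$$

Let $V=\operatorname{span}\{\beta_p\}$. The matrix $\Gamma$ is the sum of contributions from $V$ and from $V^\perp$.

An ideal batch satisfies $\mathbb E\|P_Vu_B-\beta_{p(B)}\|^2\le(k+2)/n$. Any batch satisfies $\|P_Vu_B\|^2\le4\sum_t\|P_Vg_t\|^2$, where the sum is over its window. Applying the Cauchy–Schwarz inequality to the unsuccessful windows gives
$$\mathbb E\sum_B\|P_Vu_B-\beta_{p(B)}\|^2\le CN\big(k/n+k\ell\sqrt\delta\big)\le C\theta^2N/C_1.$$
We may thus assume that the sum is at most $\theta^2N/100$. The Gram matrix of the $P_Vu_B$ is then within $\theta N/4$ of $\Gamma^\circ$. Deleting its diagonal blocks changes it by at most $2\ell+\theta^2N/50\le\theta N/4$.

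For $V^\perp$, condition on $GP_V$, which determines the batches and all $f_B$. The matrix with rows $P_{V^\perp}u_B$ equals $FGP_{V^\perp}$. Here $F$ is now deterministic and block diagonal by windows, with $\|F\|^2\le36/(\varepsilon n)$.

Split the windows into two random halves. The contribution of $V^\perp$ is four times the average, over splittings, of the block between the first half and the second. The two halves involve independent Gaussians. For independent standard Gaussian matrices $Z,Z'$ with at most $N$ rows and $d$ columns,
$$\mathbb E\|ZZ'^\top\|\le2\sqrt N(\sqrt N+\sqrt d)\le4N\sqrt n.$$
So this contribution has expected norm at most $CN/(\varepsilon\sqrt n)\le C\theta N/\sqrt{C_1}$. Markov's inequality proves (16).

Let $\hat\Gamma$ be a best rank-$k$ approximation of $\Gamma$. By (16), $\|\hat\Gamma-\Gamma^\circ\|_F^2\le8k\theta^2N^2$. Each class has at least $\varepsilon N/4$ batches in successful windows. For $p\ne p'$, one of $(\beta_p-\beta_{p'})^\top\beta_p$ and $(\beta_p-\beta_{p'})^\top\beta_{p'}$ has absolute value at least $\Delta^2/2$. Hence rows of $\Gamma^\circ$ from different classes are at least $5r$ apart, where $r=\Delta^2\sqrt{\varepsilon N}/20$.

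All but $8k\theta^2N^2/r^2\le Cc_1^2\varepsilon^6N$ rows of $\hat\Gamma$ are within $r$ of the corresponding row of $\Gamma^\circ$. For a batch $B$, let $\mathcal R_B$ consist of the equations in all batches whose row of $\hat\Gamma$ is within $2r$ of row $B$. Then, for each $p$, some $\mathcal R_B$ differs from the ideal equations of class $p$ in at most $Cc_1^2\varepsilon^6m$ equations.

**Regression.** For each $B$, minimize the sum of absolute residuals over $\mathcal R_B$. We show that the set just described returns $\beta_p$.

A standard Gaussian $p'\times d$ matrix has least singular value at least $\sqrt{p'}-\sqrt d-v$ with probability at least $1-e^{-v^2/2}$ [9]. By a union bound, for a small absolute $c$, deleting any $\lceil c\varepsilon^3m\rceil$ rows of any $A^{(p)}$ leaves least singular value at least $\varepsilon\sqrt m/16$. For a unit vector $x$, delete the rows where $|A^{(p)}x|$ is largest. The remaining entries are at most $\|A^{(p)}x\|_1/(c\varepsilon^3m)$ in absolute value. Therefore
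$$\frac{\varepsilon^2m}{256}\le\frac{\|A^{(p)}x\|_1^2}{c\varepsilon^3m},\qquad\text{so}\qquad\|A^{(p)}x\|_1\ge c'\varepsilon^{5/2}m.$$

The matrix of all actual and ideal equations has norm at most $\sqrt{18/\varepsilon}\,\|G\|\le C\sqrt{m/\varepsilon}$. By the Cauchy–Schwarz inequality, the rows in the symmetric difference contribute at most $Cc_1\varepsilon^{5/2}m$ to the L1 norm at $x$. So for any $x\neq0$, moving from $\beta_p$ to $\beta_p+x$ raises the objective by at least $(c'-Cc_1)\varepsilon^{5/2}m\|x\|$. This is positive when $c_1$ is small.

Finally, keep the minimizers that fit more than $d$ of the original measurements. Almost surely these are exactly the $\beta_p$. Indeed, $(a_t)$ has a density, so any $d$ of the vectors are independent. For $d+1$ times not all in one class, the determinant with rows $(a_t^\top,b_t)$ is a polynomial in the $a_t$. It is nonzero when two vectors from classes $p\ne p'$ both equal $\beta_p-\beta_{p'}$ and the others complete a basis. So it is almost surely nonzero, and no vector fits those $d+1$ measurements. ∎
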